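# TOPOLOGICAL STABILITY OF THE FEASIBLE SET OF NONSMOOTH SYSTEMS IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of arbitrarily many equicontinuous inequalities, with finite marginal function, on a closed convex subset of a Banach space which is not locally compact. The constraint functions need not be convex or differentiable, and the feasible set need not be bounded. The distance between two feasible sets is measured by the infimal displacement of a homeomorphism between them. We prove that the feasible set is Lipschitz in the right-hand side for this distance if and only if a derivative-free Mangasarian–Fromovitz condition holds. The Lipschitz modulus is exactly the reciprocal of the best constant in that condition, and this constant is a limit of weak slopes. For locally uniformly equicontinuous constraints, it is also the radius of topological stability under Lipschitz perturbations. The characterization fails in $\mathbb R^5$. We give applications to smooth, convex, and nonconvex integral systems.

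**Key words.** feasible set, topological stability, weak slope, radius theorem, infinite optimization

**AMS subject classification.** 90C31, 90C48, 49J52, 57N20

## 1. Introduction

Consider the problem

$$
(\mathrm P)\qquad \inf\ f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ t\in T;\quad x\in C,
$$

where $T\neq\emptyset$ is arbitrary and $C$ is a nonempty closed convex subset of a real Banach space $X$. Let $\sigma=\{f_t,\,t\in T;\,C\}$ be its constraint system. Except in §6.2, we assume that the family $f_t:C\to\mathbb R$, $t\in T$, is equicontinuous at each point and that the marginal function $g:=\sup_t f_t$ is finite.

Robinson [21] asked whether the solution set of such a system changes gradually with the data. Dinh, Goberna and López [9] studied this question in infinite dimensions through semicontinuity and error bounds. Those properties place a perturbed solution near each nominal one, but they allow the feasible set to split or to acquire holes. Topological stability, which excludes such changes, is expressly left aside in [9]. Its authors also remark that the theory built on the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) appears to need a finite-dimensional decision space.

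We show that in infinite dimensions this theory takes an exact form which requires no derivatives. Say that $\sigma$ satisfies the *continuous Mangasarian–Fromovitz condition* with constant $c>0$ if there are $\varepsilon>0$ and a continuous map $H:\{x\in C:g(x)<\varepsilon\}\times[0,\varepsilon]\to C$ such that

$$
\|H(x,\tau)-x\|\le\tau,\qquad f_t(H(x,\tau))\le\max\{f_t(x),-\varepsilon\}-c\tau\quad\forall t\in T. \tag{1.1}
$$

Let $\operatorname{mf}\sigma$ be the supremum of these constants. Suppose that $C$ is not locally compact, as happens for an infinite-dimensional $X$, its balls, and the positive cone of $L^p[0,1]$. Our main result is the formula

$$
\operatorname{mf}\sigma=\operatorname{sl}\sigma=\frac1{\operatorname{lip}\sigma}=\operatorname{rad}\sigma. \tag{1.2}
$$

Here $\operatorname{sl}\sigma$ is a limit of weak slopes. The number $\operatorname{lip}\sigma$ is the Lipschitz modulus of the feasible set when sets are compared through homeomorphisms. The number $\operatorname{rad}\sigma$ is the threshold for the Lipschitz constant of uniformly small perturbations that destroy topological stability. The last equality is proved for locally uniformly equicontinuous constraints, for instance locally equi-Lipschitz ones.

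The closest earlier results are those of Guddat, Jongen and Rückmann [13] and Jongen, Twilt and Weber [18]. They characterize, by MFCQ and EMFCQ, the persistence of the homeomorphism type of compact feasible sets of smooth systems in $\mathbb R^n$. Linear semi-infinite systems are treated in [12]. The weak slope comes from the critical point theory of continuous functions [8], [17], [19]. There, a lower bound on it yields deformations and retractions of sublevel sets [6], [7], which need not be injective. The model for (1.2) is the radius theorem for metric regularity [10]; see also [16]. Exact error bound constants and Lipschitz moduli are computed in [1], and in [5] for linear and convex infinite systems. These metric results concern distances from points to sets and do not control topology (Example 5.5).

The paper is arranged as follows. §2 contains the definitions and the topological theorems we use. §3 constructs descent paths depending continuously on the initial point and the right-hand side. §4 converts them into homeomorphisms. §5 proves the converse and the main result, Theorem 5.2. §6 treats three classes of systems and, for bounded noncompact convex feasible sets, adds a topological statement to the equivalences in [9, Theorem 5.1].

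Two arguments carry the proof. The first replaces the flow of the smooth theory by the space of all strictly feasible Lipschitz paths between two systems. Both of its endpoint maps can be approximated by homeomorphisms, which gives the exact constant. The second is an induction on dimension which extracts a linear rate from purely qualitative stability, without compactness of the feasible set.

## 2. Preliminaries

A *perturbation* is a family $h=(h_t)_{t\in T}$ of real functions on $C$ for which

$$
\|h\|:=\sup_{t,x}|h_t(x)|\qquad\text{and}\qquad\operatorname{Lip}h:=\sup_t\operatorname{Lip}h_t
$$

are finite. To the system $\sigma+h:=\{f_t+h_t,\,t\in T;\,C\}$ we associate

$$
g_h:=\sup_t(f_t+h_t),\qquad \mathcal F(h):=\{x\in C:g_h(x)\le0\},\qquad \mathcal F_{SS}(h):=\{x\in C:g_h(x)<0\}.
$$

Elements $w\in\ell_\infty(T)$ are identified with perturbations independent of $x$, that is, with right-hand side perturbations. Real numbers are identified with constant elements of $\ell_\infty(T)$, so that $g_{h+s}=g_h+s$ for $s\in\mathbb R$. The function $(x,w)\mapsto g_w(x)$ is continuous.

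The following additional hypothesis is needed only for the upper bound on the radius:

**(U)** Each point of $C$ has a neighborhood in $C$ on which the functions $f_t$ have a common modulus of continuity.

The *Fréchet distance* between $A,B\subset X$ is

$$
\mathfrak d(A,B):=\inf\Big\{\sup_{x\in A}\|\varphi(x)-x\|:\ \varphi\text{ is a homeomorphism of }A\text{ onto }B\Big\},
$$

with $\inf\emptyset=+\infty$ and $\mathfrak d(\emptyset,\emptyset)=0$. It is symmetric, satisfies the triangle inequality, and dominates the Hausdorff distance $d_H$.

We call $\sigma+h$ *topologically stable* if $\mathfrak d(\mathcal F(h+s),\mathcal F(h))\to0$ as the real number $s$ tends to $0$. No rate is required. A consistent topologically stable system satisfies the strong Slater condition, since $\mathcal F(h+s)\ne\emptyset$ for small $s>0$.

The *weak slope* $|dG|(x)$ of a continuous $G:C\to\mathbb R$ is the supremum of those $c\geq0$ for which there are $r>0$ and a continuous $H:(C\cap B(x,r))\times[0,r]\to C$ with

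$$
\|H(y,\tau)-y\|\le\tau,\qquad G(H(y,\tau))\le G(y)-c\tau .
$$

With the conventions $\sup\emptyset=0$, $1/0=+\infty$ and $1/(+\infty)=0$, we define:

- $\operatorname{sl}\sigma$ as the supremum of the $c>0$ such that, for some $\varepsilon>0$, $|dg_w|(x)\ge c$ whenever $w\in\ell_\infty(T)$, $\|w\|<\varepsilon$ and $g_w(x)=0$;
- $\operatorname{lip}\sigma$ as the infimum of the $M>0$ such that $\mathfrak d(\mathcal F(w),\mathcal F(w'))\le M\|w-w'\|$ for all $w,w'$ in some neighborhood of $0$ in $\ell_\infty(T)$;
- $\operatorname{rad}\sigma$ as the supremum of the $c>0$ such that, for some $\varepsilon>0$, $\sigma+h$ is topologically stable whenever $\|h\|<\varepsilon$ and $\operatorname{Lip}h\le c$.

We now recall some topology. All maps are continuous and all polyhedra are compact. ANR means absolute neighborhood retract for metrizable spaces. For an open cover $\mathcal U$, two maps are $\mathcal U$-close if their values at each point lie in a common member of $\mathcal U$. A $\mathcal U$-homotopy is one each of whose tracks lies in a member of $\mathcal U$. "Approximable" means $\mathcal U$-closely approximable for every open cover $\mathcal U$ of the range.

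A map $p:M\to N$ is a *fine homotopy equivalence* if, for every open cover $\mathcal U$ of $N$, there is $q:N\to M$ such that $pq$ is $\mathcal U$-homotopic to the identity and $qp$ is $p^{-1}(\mathcal U)$-homotopic to the identity. This holds in particular when $p$ is *shrinkable*: it has a section $q$, and $qp$ is homotopic to the identity through maps preserving the fibers of $p$.

We use the following published results, in which $\kappa$ is an infinite cardinal.

**(T1)** A closed convex subset of a Banach space which has density $\kappa$ and is not locally compact is homeomorphic to $\ell_2(\kappa)$. See [2, Theorem 3]; the separable case is due to Klee, Dobrowolski and Toruńczyk.

**(T2)** A metrizable space is an ANR if, for every open cover $\mathcal U$, its identity is $\mathcal U$-homotopic to a map which factors through an ANR (Hanner's theorem; see [15, Chapter IV]).

**(T3)** A completely metrizable ANR of density $\kappa$ is an $\ell_2(\kappa)$-manifold if and only if every map into it from a completely metrizable space of density at most $\kappa$ is approximable by closed embeddings [23]; see also [22].

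**(T4)** A fine homotopy equivalence between $\ell_2(\kappa)$-manifolds is approximable by homeomorphisms. See [11] and, for arbitrary $\kappa$, [22].

Finally, $P_L$ denotes the set of $1$-Lipschitz paths $[0,L]\to C$, with the supremum metric. It is a closed convex subset of a Banach space and contains a closed copy of $C$. If $C$ is not locally compact and has density $\kappa$, the same is true of $P_L$. By (T1), the nonempty open subsets of $C$ and of $P_L$ are then $\ell_2(\kappa)$-manifolds.

## 3. Continuous descent

In this section $C$ may be locally compact. Given $c,a>0$ and an integer $k$, consider the following property.

**$D(k,c,a)$:** For every $w\in\ell_\infty(T)$ with $\|w\|<a$, every polyhedron $K$ of dimension at most $k$, and every map $u:K\to\mathcal F(w)$, there are arbitrarily small $\delta>0$ and maps $v:K\to\mathcal F(w+c\delta)$ with $\|v-u\|_\infty\le\delta$.

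It is vacuous for $k=-1$ and persists when $c$ decreases. We write $D(\infty,c,a)$ when it holds for all $k$, and put

$$
\mu:=\sup\{c>0: D(\infty,c,a)\text{ holds for some }a>0\}.
$$

We shall show that the four numbers in (1.2) equal $\mu$. For given $c$ and $L$, the set of descent paths for $w$ is

$$
V(w):=\{\gamma\in P_L:\ g_w(\gamma(\tau))<-c\tau\ \ \forall\tau\in[0,L]\}.
$$

**Lemma 3.1.** *Assume $D(k,c,a)$ and $\|w\|+cL<a$. Let $K$ be a polyhedron of dimension at most $k$, and let the maps $u:K\to C$ and $\theta:K\to[0,L]$ satisfy $g_w\circ u<-c\theta$. Then there is a map $K\ni z\mapsto\gamma_z\in V(w)$ such that $\gamma_z=u(z)$ on $[0,\theta(z)]$.*

*Proof.* Put $G=g_w$. Choose $\eta>0$ with $G\circ u\le-c\theta-4\eta$ and $\|w\|+cL+2\eta<a$. Consider the pairs $(s,\gamma)$, where $s\in[0,L]$ and $\gamma:K\to P_s$ is a map such that $\gamma_z(\tau)=u(z)$ for $\tau\le\min\{s,\theta(z)\}$ and

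$$
G(\gamma_z(\tau))\le-c\tau-\eta\quad(0\le\tau\le s),\qquad G(\gamma_z(s))\le-cs-2\eta. \tag{3.1}
$$

One such pair is $(0,u)$. Order the pairs by extension. Every chain has an upper bound, because $C$ is complete, the paths are $1$-Lipschitz, and (3.1) passes to limits. Let $(s,\gamma)$ be maximal. It suffices to prove that $s=L$.

Suppose $s<L$, and put $y(z)=\gamma_z(s)$. Applying $D(k,c,a)$ at $w+cs+2\eta$, we get $\delta\le L-s$ and $v:K\to C$ with

$$
\|v-y\|_\infty\le\delta,\qquad G\circ v\le-c(s+\delta)-2\eta.
$$

Since $y(K)$ is compact, we may take $\delta$ so small that

$$
c\delta+|G(x)-G(y(z))|\le\eta\qquad\text{whenever } x\in C,\ \|x-y(z)\|\le\delta. \tag{3.2}
$$

Take $\chi:K\to[0,1]$ equal to $0$ where $G\circ y\le-cs-4\eta$ and to $1$ where $G\circ y\ge-cs-3\eta$. Extend the paths by

$$
\gamma_z(s+\tau):=y(z)+\frac\tau\delta\,\chi(z)\,(v(z)-y(z)),\qquad 0\le\tau\le\delta.
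$$

The first inequality in (3.1) persists by (3.2). The second holds at $s+\delta$, by the choice of $v$ if $\chi(z)=1$ and by (3.2) if $\chi(z)<1$. If $\theta(z)>s$, then $y(z)=u(z)$ and $\chi(z)=0$, so the path remains constant. This contradicts maximality. ∎

**Lemma 3.2.** *Assume $D(\infty,c,a)$ and $\|w\|+cL<a$. If $\Delta\subset\mathcal F_{SS}(w)$ is nonempty and convex, then*

$$
V(w,\Delta):=\{\gamma\in V(w):\gamma(0)\in\Delta\}
$$

*is nonempty, and every map from a sphere $S^n$, $n\ge0$, into it extends to the ball.*

*Proof.* Nonemptiness is Lemma 3.1 for a point. Let $z\mapsto\alpha_z$ map $S^n$ into $V(w,\Delta)$, and fix $x_0\in\Delta$. For $z\in S^n$ define

$$
\begin{aligned}
\theta(rz)&=0, & u(rz)&=(1-2r)x_0+2r\alpha_z(0), && 0\le r\le\tfrac12,\\
\theta(rz)&=(2r-1)L, & u(rz)&=\alpha_z(\theta(rz)), && \tfrac12\le r\le1.
\end{aligned}
$$

Lemma 3.1 provides paths $\gamma_{rz}$. For $r\ge\frac12$, replace the constant part of $\gamma_{rz}$ on $[0,\theta(rz)]$ by the restriction of $\alpha_z$ to that interval. The resulting paths belong to $V(w,\Delta)$, depend continuously on $rz$, and equal $\alpha_z$ when $r=1$. ∎

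The next result passes from polyhedra to all initial data with no loss in $c$. It uses the familiar construction of a selection on the nerve of a cover; compare [14].

**Proposition 3.3.** *Assume $D(\infty,c,a)$. Let $L=a/(2c)$ and*

$$
\Omega:=\{(x,w)\in C\times\ell_\infty(T):\ \|w\|<a/2,\ g_w(x)<0\}.
$$

*There is a map $\Gamma:\Omega\to P_L$ such that $\Gamma(x,w)(0)=x$ and $\Gamma(x,w)\in V(w)$.*

*Proof.* Give $C\times\ell_\infty(T)$ the maximum metric. For $q$ in the open set $\Omega$, let $r(q)$ be its distance to the complement of $\Omega$, divided by $11+8c$. For $p=(x_p,w_p)\in\Omega$, let $O_p$ be the open ball of radius $r(p)$ about $p$, and put

$$
\widehat w_p:=w_p+(4+4c)\,r(p).
$$

If $q=(x,w)\in O_p$ and $r=r(q)$, then $r/2\le r(p)\le2r$. Consequently

$$
\|x_p-x\|\le2r,\qquad w+2cr\le\widehat w_p\le w+(10+8c)r, \tag{3.3}
$$

where the order is coordinatewise.

Take a locally finite partition of unity $(\xi_p)$ subordinate to $(O_p)$, and let $N$ be the nerve of the sets $\{\xi_p>0\}$. For a simplex of $N$ with vertex set $S$, put

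$$
w_S:=\min_{p\in S}\widehat w_p,\qquad\Delta_S:=\operatorname{conv}\{x_p:p\in S\}.
$$

Applying (3.3) at a point of $\bigcap_{p\in S}O_p$ shows that $\Delta_S\times\{w_S\}\subset\Omega$. Thus Lemma 3.2 applies to the sets $V(w_S,\Delta_S)$, and these sets increase with $S$. Induction on the skeleta gives $\Lambda:N\to P_L$, continuous on each simplex, which sends the simplex spanned by $S$ into $V(w_S,\Delta_S)$.

For $q=(x,w)\in\Omega$, let $\gamma^q$ be the value of $\Lambda$ at the point with barycentric coordinates $\xi_p(q)$. It is continuous in $q$ by local finiteness. With $r=r(q)$, (3.3) gives

$$
d:=\|\gamma^q(0)-x\|\le2r,\qquad g_w(\gamma^q(\tau))<-c\tau-2cr. \tag{3.4}
$$

Let $\Gamma(q)$ travel at unit speed along the segment from $x$ to $\gamma^q(0)$ and then follow $\gamma^q$, stopping at total time $L$. This path depends continuously on $q$.

Each point $y$ of the segment satisfies $(y,w+2cr)\in\Omega$, so $g_w(y)<-2cr\le-cd$. Together with (3.4), this proves $\Gamma(q)\in V(w)$. ∎

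**Proposition 3.4.** $\operatorname{mf}\sigma=\operatorname{sl}\sigma=\mu$.

*Proof.* *$\mu\le\operatorname{mf}\sigma$.* Assume $D(\infty,c,a)$ and let $0<c'<c$. Take $0<\varepsilon\le a/(2c)$ with $(1+c)\varepsilon<a/2$. For $g(x)<\varepsilon$, define

$$
w(x)_t:=-\max\{f_t(x),-\varepsilon\}.
$$

Then $\|w(x)\|\le\varepsilon$ and $g_{w(x)}(x)\le0$. Moreover, $w(\cdot)$ is continuous by equicontinuity. Set $H(x,0)=x$ and

$$
H(x,\tau):=\Gamma\big(x,\,w(x)-(c-c')\tau\big)(\tau),\qquad 0<\tau\le\varepsilon.
$$

This satisfies (1.1) with constant $c'$. Continuity at $\tau=0$ follows from $\|H(x,\tau)-x\|\le\tau$.

*$\operatorname{mf}\sigma\le\operatorname{sl}\sigma$.* Assume (1.1), $\|w\|<\varepsilon/2$ and $g_w(x)=0$. For $y$ near $x$ we have $g(y)<\varepsilon$ and

$$
g_w(H(y,\tau))\le\max\{g_w(y),-\varepsilon/2\}-c\tau=g_w(y)-c\tau .
$$

Hence $|dg_w|(x)\ge c$.

*$\operatorname{sl}\sigma\le\mu$.* We compose local deformations, as in [7]. Let $0<c<\operatorname{sl}\sigma$. Choose $a>0$ such that $|dg_w|>c$ on $\{g_w=0\}$ for $\|w\|<a$. Given such a $w$ and $u:K\to\mathcal F(w)$, let $Z=\{g_w\circ u=0\}$.

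Cover $u(Z)$ by open balls $B(x_i,r_i/2)$, $i=1,\dots,n$, such that there is a deformation $H_i$ of rate $c$ on $(C\cap B(x_i,r_i))\times[0,r_i]$. Choose maps $\xi_i:K\to[0,1]$ supported in $u^{-1}(B(x_i,r_i/2))$, with $\sum\xi_i\le1$ and equality near $Z$. For small $\delta$, put $u_0=u$ and

$$
u_i(z):=H_i(u_{i-1}(z),\delta\xi_i(z)),
$$

with $u_i=u_{i-1}$ off the support of $\xi_i$. Then $\|u_n-u\|_\infty\le\delta$ and $g_w\circ u_n\le g_w\circ u-c\delta\sum\xi_i$. The right side is at most $-c\delta$ for small $\delta$, because $g_w\circ u$ is bounded away from zero outside any neighborhood of $Z$. Thus $D(\infty,c,a)$ holds. ∎

## 4. Lipschitz continuity in the Fréchet distance

Throughout this section $C$ is not locally compact and has density $\kappa$. We assume $D(\infty,c,a)$, take $L$ and $\Gamma$ from Proposition 3.3, and fix $0\le\rho<c$.

Suppose $\|h\|<a/2$ and $\operatorname{Lip}h\le\rho$. The vector $h(x):=(h_t(x))_t\in\ell_\infty(T)$ depends continuously on $x$, and $|g_h(y)-g_{h(x)}(y)|\le\rho\|y-x\|$. Therefore

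$$
g_h\big(\Gamma(x,h(x))(\tau)\big)<-(c-\rho)\tau\qquad\forall x\in\mathcal F_{SS}(h),\ \tau\in[0,L]. \tag{4.1}
$$

We first compare a feasible set with its set of strong Slater points. The use of (T3) below is the standard argument for adjoining a strong $Z$-set to a Hilbert manifold [3], [23].

**Lemma 4.1.** *If $\|h\|<a/2$ and $\operatorname{Lip}h\le\rho$, then $\mathfrak d(\mathcal F(h),\mathcal F_{SS}(h))=0$.*

*Proof.* Write $F=\mathcal F(h)$ and $U=\mathcal F_{SS}(h)$. We may assume $F\neq\emptyset$. Put $\beta=(c-\rho)/2$ and take $\tau_0\in(0,L]$ with $\|h\|+\beta\tau_0<a/2$. Define $H:F\times[0,\tau_0]\to C$ by $H(x,0)=x$ and

$$
H(x,\tau):=\Gamma(x,h(x)-\beta\tau)(\tau),\qquad\tau>0.
$$

By (4.1), applied to $h-\beta\tau$,

$$
\|H(x,\tau)-x\|\le\tau,\qquad g_h(H(x,\tau))\le-\beta\tau. \tag{4.2}
$$

In particular $H$ is continuous, and $U$ is a nonempty open subset of $C$, hence an $\ell_2(\kappa)$-manifold.

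Given an open cover $\mathcal V$ of $F$, choose a map $\theta:F\to(0,\tau_0]$ such that each set $\{y\in F:\|y-x\|\le\theta(x)\}$ lies in a member of $\mathcal V$. Define $e:F\to U$ by $e(x)=H(x,\theta(x))$. The $\mathcal V$-homotopy $H(x,s\theta(x))$, $0\le s\le1$, joins the identity to $e$ and keeps $U$ inside $U$. Thus $F$ is an ANR by (T2), and the inclusion $U\subset F$ is a fine homotopy equivalence.

The closure of $e(F)$ is contained in $U$. Indeed, suppose $e(x_n)\to y$ with $g_h(y)=0$. Then (4.2) gives $\theta(x_n)\to0$ and $x_n\to y$, contradicting $\theta(y)>0$. Choose $O$ open in $F$ with

$$
\operatorname{cl}e(F)\subset O\subset\operatorname{cl}O\subset U.
$$

Let $\varphi:Y\to F$ be a map from a completely metrizable space of density at most $\kappa$. By (T3) for $U$, there is a closed embedding $j:Y\to U$ which is $\mathcal V$-close to $e\varphi$ and takes values in $O$. Its image is then closed in $F$.

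As $\mathcal V$ can be a star refinement of any given cover, $\varphi$ is approximable by closed embeddings. Since $F$ is complete, (T3) shows that it is an $\ell_2(\kappa)$-manifold. By (T4), the inclusion $U\subset F$ is approximable by homeomorphisms. ∎

**Proposition 4.2.** *Let $h,h'$ have Lipschitz constants at most $\rho$ and norms less than $(c-\rho)L/2$. Then*

$$
\mathfrak d(\mathcal F(h),\mathcal F(h'))\le\frac{\|h-h'\|}{c-\rho}. \tag{4.3}
$$

*Proof.* Both norms are less than $a/2$, and the right side $\ell$ of (4.3) is at most $L$. We may assume $\ell>0$. Put $h^\tau=h+(\tau/\ell)(h'-h)$, so that

$$
|g_{h^\tau}-g_{h^s}|\le(c-\rho)|\tau-s|,\qquad s,\tau\in[0,\ell]. \tag{4.4}
$$

Consider the open subset

$$
W:=\{\gamma\in P_\ell:\ g_{h^\tau}(\gamma(\tau))<0\ \ \forall\tau\in[0,\ell]\}
$$

of $P_\ell$, with endpoint maps $p_0:W\to\mathcal F_{SS}(h)$ and $p_\ell:W\to\mathcal F_{SS}(h')$.

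For $s\in[0,\ell]$ and $x\in\mathcal F_{SS}(h^s)$, define

$$
\Gamma_{s,x}(\tau):=\Gamma(x,h^s(x))(\tau-s),\qquad s\le\tau\le\ell.
$$

By (4.1) and (4.4), $g_{h^\tau}(\Gamma_{s,x}(\tau))<0$. In particular $q(x):=\Gamma_{0,x}$ is a section of $p_0$.

For $\gamma\in W$, let $R_s\gamma$ follow $\gamma$ until time $s$ and $\Gamma_{s,\gamma(s)}$ afterwards. This is a homotopy in $W$ which preserves $p_0$, with $R_0=qp_0$ and $R_\ell$ the identity. Hence $p_0$ is shrinkable. Reversing time and exchanging $h$ and $h'$ shows that $p_\ell$ is shrinkable too.

It follows that $W$, $\mathcal F_{SS}(h)$ and $\mathcal F_{SS}(h')$ are either all empty or all $\ell_2(\kappa)$-manifolds. In the latter case, given $\eta>0$, (T4) provides homeomorphisms $\varphi_0,\varphi_\ell$ uniformly within $\eta$ of $p_0,p_\ell$. The endpoints of a path in $P_\ell$ are at most $\ell$ apart, so $\varphi_\ell\varphi_0^{-1}$ moves points by at most $\ell+2\eta$.

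In both cases $\mathfrak d(\mathcal F_{SS}(h),\mathcal F_{SS}(h'))\le\ell$, and Lemma 4.1 gives (4.3). ∎

## 5. The radius of topological stability

It remains to derive a rate from qualitative stability. The following proposition holds for every closed convex $C$.

**Proposition 5.1.** *Assume (U) and let $a,c>0$. If $\sigma+h$ is topologically stable whenever $\|h\|<a$ and $\operatorname{Lip}h\le c$, then $D(\infty,c',a)$ holds for every $c'\in(0,c)$.*

*Proof.* We show by induction on $k$ that $D(k,c',a)$ holds for all $c'\in(0,c)$. Let $k\ge0$ and $c'<c_1<c$. By the induction hypothesis, Lemma 3.1 is available with rate $c_1$ in dimension $k-1$.

Fix $w$ with $\|w\|<a$ and $u:K\to\mathcal F(w)$ with $\dim K\le k$. Put $G=g_w$. By (U) and compactness, every sufficiently small $\delta>0$ has the following two properties: $G$ is uniformly continuous on the $\delta$-neighborhood $N$ of $u(K)$ in $C$, and $\|w\|+2c\delta<a$. Fix such a $\delta$, and choose $\eta>0$ so small that

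$$
R:=\delta-5\eta>0,\qquad b:=c_1(2\eta-R)\le-c'\delta.
$$

We shall construct $v:K\to C$ with $G\circ v<b$ and $\|v-u\|_\infty\le\delta$.

*Step 1: the lower skeleton.* Triangulate $K$ so that the image of each simplex under $u$ has diameter less than $\eta$. Apply Lemma 3.1 on the $(k-1)$-skeleton, with $w-c_1\eta$ in place of $w$, $\theta=0$ and $L=R$. We obtain a continuous family of $1$-Lipschitz paths with

$$
\gamma_z(0)=u(z),\qquad G(\gamma_z(\tau))<c_1(\eta-\tau).
$$

On this skeleton set $v(z)=\gamma_z(R)$. Then $G\circ v<b$ there.

Fix a $k$-simplex $S$ and a point $x\in u(S)$. For $0\le\lambda\le1$ define

$$
\psi_\lambda(y):=b+\lambda c_1\max\{R-\|y-x\|,0\},
$$

$$
Y_\lambda:=\{y\in C:\ \|y-x\|<R+4\eta,\ G(y)<\psi_\lambda(y)\}\subset N.
$$

Let $I$ be the set of $\lambda$ for which $v|_{\partial S}$ extends to a map $S\to Y_\lambda$. It suffices to show that $0\in I$, because an extension into $Y_0$ is within $R+5\eta=\delta$ of $u$.

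Every point $y$ of $u(S)$, or of a path $\gamma_z$ with $z\in\partial S$, satisfies

$$
\|y-x\|<R+\eta,\qquad G(y)<2c_1\eta-c_1\|y-x\|\le\psi_1(y).
$$

Attaching these paths to $u|_S$ along a collar of $\partial S$ shows that $1\in I$. Put $\lambda_*=\inf I$.

*Step 2: stability at $\lambda_*$.* Choose $\zeta\in(0,\eta]$ such that $G$ varies by at most $c_1\eta$ between points of $N$ at distance at most $\zeta$. The perturbation $h_t=w_t-\psi_{\lambda_*}$ satisfies $\|h\|<a$ and $\operatorname{Lip}h\le c$. By topological stability there are $\beta>0$ and a map

$$
\varphi:\{G\le\psi_{\lambda_*}+\beta\}\longrightarrow\{G\le\psi_{\lambda_*}-\beta\}
$$

which moves points by at most $\zeta$.

Take $\lambda\in I$ with $(\lambda-\lambda_*)c_1R\le\beta$, and an extension $p:S\to Y_\lambda$ of $v|_{\partial S}$. Put

$$
\lambda':=\max\{0,\ \lambda_*-\beta/(2c_1R)\}.
$$

Then $\varphi$ is defined on $Y_\lambda$, and $G<\psi_{\lambda'}$ on its range. We claim that $\lambda'\in I$.

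*Step 3: gluing.* The compact set $Z=\{z\in S:G(p(z))\ge b\}$ misses $\partial S$, and $\|p-x\|<R$ on $Z$. Subdivide $S$ so finely that the union $Q$ of the $k$-simplices meeting $Z$ misses $\partial S$, and $\|p-x\|<R+\eta$ on $Q$. Let $Q'$ be the union of the other $k$-simplices, and put $\Sigma=Q\cap Q'$. Then

$$
\dim\Sigma\le k-1,\qquad\partial S\subset Q',\qquad p(Q')\subset Y_0,\qquad\varphi(p(Q))\subset Y_{\lambda'}.
$$

Apply Lemma 3.1 on $\Sigma$, with $w-b$ in place of $w$, $\theta=0$ and $L=\eta$. It gives paths with $\alpha_z(0)=p(z)$ and $G(\alpha_z(\tau))<b-c_1\tau$.

Join $p(z)$ to $\varphi(p(z))$, continuously in $z\in\Sigma$, by three pieces: the path $\alpha_z$, the segment from $\alpha_z(\eta)$ to $\varphi(\alpha_z(\eta))$, and the path $\varphi\circ\alpha_z$ traversed backwards. All three stay within $R+3\eta$ of $x$. On the first we have $G<b$. The same holds on the second, by the choice of $\zeta$. On the third we have $G<\psi_{\lambda'}$.

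Thus $p|_\Sigma$ is homotopic in $Y_{\lambda'}$ to $\varphi p|_\Sigma$, which extends over $Q$. By the homotopy extension property of the polyhedral pair $(Q,\Sigma)$, the map $p|_\Sigma$ also extends to a map $Q\to Y_{\lambda'}$. Gluing this extension to $p|_{Q'}$ proves that $\lambda'\in I$.

Hence $\lambda'\ge\lambda_*$, which forces $\lambda'=\lambda_*=0$. Therefore $0\in I$. ∎

**Theorem 5.2.** *Let $C$ be a closed convex subset of a Banach space which is not locally compact. Let $\{f_t,\,t\in T\}$ be equicontinuous on $C$, with finite supremum. Then*

$$
\operatorname{mf}\sigma=\operatorname{sl}\sigma=\frac1{\operatorname{lip}\sigma}\le\operatorname{rad}\sigma,
$$

*with equality throughout under (U). If $0\le\rho<c<\operatorname{mf}\sigma$, then (4.3) holds for all $h,h'$ of sufficiently small norm with Lipschitz constants at most $\rho$.*

*In particular, statements (i)–(iv) below are equivalent and imply (v). Under (U), all five are equivalent.*

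*(i) $\sigma$ satisfies the continuous Mangasarian–Fromovitz condition.*

*(ii) The weak slopes of the functions $g_w$ on their zero sets are bounded away from zero, uniformly for $w$ near $0$.*

*(iii) $\mathcal F$ is Lipschitz for $\mathfrak d$ on a neighborhood of $0$ in $\ell_\infty(T)$.*

*(iv) For some $\varepsilon>0$, $\mathcal F$ is Lipschitz from $\|\cdot\|$ to $\mathfrak d$ on $\{h:\|h\|<\varepsilon,\ \operatorname{Lip}h<\varepsilon\}$.*

*(v) For some $\varepsilon>0$, $\sigma+h$ is topologically stable whenever $\|h\|<\varepsilon$ and $\operatorname{Lip}h<\varepsilon$.*

*Proof.* By Proposition 3.4, $\operatorname{mf}\sigma=\operatorname{sl}\sigma=\mu$. Proposition 4.2 gives (4.3) for $0\le\rho<c<\mu$. Taking $\rho=0$ yields $\operatorname{lip}\sigma\le1/\mu$. Taking $h'=h+s$ yields $\operatorname{rad}\sigma\ge\mu$.

If $0<c<1/\operatorname{lip}\sigma$, then $\mathfrak d(\mathcal F(w),\mathcal F(w+c\delta))<\delta$ for all small $w$ and $\delta>0$. Composing a map $u:K\to\mathcal F(w)$ with a homeomorphism of displacement at most $\delta$ proves $D(\infty,c,a)$ for some $a>0$. Thus $1/\operatorname{lip}\sigma\le\mu$.

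Under (U), Proposition 5.1 gives $\operatorname{rad}\sigma\le\mu$. The assertions about (i)–(v) follow. ∎

With one constraint we obtain a version of the noncritical interval theorem [6] in which the sublevel sets are homeomorphic.

**Corollary 5.3.** *Let $C$ be as in Theorem 5.2, let $G:C\to\mathbb R$ be continuous, and let $\alpha<\beta$. If $|dG|\ge c>0$ on $\{\alpha-\varepsilon<G<\beta+\varepsilon\}$ for some $\varepsilon>0$, then*

$$
\mathfrak d(\{G\le\alpha\},\{G\le\beta\})\le(\beta-\alpha)/c.
$$

*Proof.* Let $M>1/c$. By Theorem 5.2, $s\mapsto\{G\le s\}$ is $M$-Lipschitz near each point of $[\alpha,\beta]$. Subdivide the interval and use the triangle inequality. ∎

The next three examples show, respectively, that a condition on Clarke subgradients is not necessary, that Lipschitz continuity for $d_H$ is not sufficient, and that the hypothesis on $C$ cannot be dropped.

**Example 5.4.** Let $C=X$ be infinite dimensional, with the single constraint $g(x)=-\|x\|$. Then $\mathcal F(s)=\{x:\|x\|\ge s\}$. A compact set can be moved off the origin by an arbitrarily small translation and then pushed radially outwards. This gives $D(\infty,c,1)$ for every $c<1$. Since $g$ is $1$-Lipschitz, all four numbers in (1.2) equal $1$.

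Nevertheless, $0$ is a Clarke subgradient of $g$ at the origin. For $s>0$, the homeomorphisms $\mathcal F(0)\to\mathcal F(s)$ cannot be induced by homeomorphisms of $X$, so no flow on $X$ produces them.

**Example 5.5.** Let $C=X$ and $g(x)=-|x^*(x)|$, where $\|x^*\|=1$. Then $\mathcal F$ is $1$-Lipschitz for $d_H$ under right-hand side perturbations. However, $\mathcal F(0)$ is connected and $\mathcal F(s)$ is disconnected for $s>0$.

Now replace $-|\cdot|$ by a periodic sawtooth with minima $-1$ and maxima alternately $0$ and $1$. The sets $\mathcal F(s)$, $|s|<1$, are all homeomorphic, although their components merge in pairs at $s=0$. This is why our definition of stability controls the displacement.

**Example 5.6.** By [20], $S^4$ contains a compact contractible smooth $4$-manifold $M$ whose boundary is connected but not simply connected. Write $M=\{\phi\le0\}$, with $\phi$ smooth and $0$ a regular value. On $C=\mathbb R^5$ consider the Lipschitz constraint

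$$
g(x)=\|x\|\,\phi(x/\|x\|),\qquad g(0)=0.
$$

Off the origin, $\|\nabla g\|\ge c_0$ for some $c_0>0$.

The gradient flow carries $\{g\le0,\ \|x\|\ge1+1/c_0\}$ into $\{g\le-1\}$ with displacement at most $1/c_0$. The latter set is homeomorphic to $\operatorname{int}M\times[0,\infty)$, so it is an absolute retract. The map therefore extends to $r:\{g\le0\}\to\{g\le-1\}$. By compactness, the displacement of $r$ is bounded by some $A>0$.

For $s>0$, the map $x\mapsto s\,r(x/s)$ sends $\mathcal F(0)$ into $\mathcal F(s)$ with displacement at most $As$. At nonzero levels we use the gradient flow. Thus $\operatorname{mf}\sigma=\mu\ge\min\{c_0,1/A\}>0$.

For $s\ne0$, $\mathcal F(s)$ is a manifold with boundary. If $\mathcal F(0)$ were one, its boundary would be the cone over $\partial M$. The vertex would then have arbitrarily small simply connected punctured neighborhoods in that cone, forcing $\pi_1(\partial M)=1$. Hence $\mathcal F(0)$ is not homeomorphic to any $\mathcal F(s)$ with $s\ne0$.

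By Theorem 5.2, the same inequality is topologically stable when posed on $\mathbb R^5\times\ell_2$.

## 6. Smooth, convex, and integral systems

### 6.1. Smooth systems

Let $C=X$ be infinite dimensional. Assume that the $f_t$ are Fréchet differentiable and that the family of their derivatives is bounded and equicontinuous at each point. Then (U) holds, and first-order expansions are uniform in $t$. Put $T_\varepsilon(x)=\{t:f_t(x)>-\varepsilon\}$ and

$$
m(\varepsilon):=\inf_{g(x)<\varepsilon}\ \sup_{\|d\|\le1}\ \inf_{t\in T_\varepsilon(x)}\big(-f_t'(x)d\big),\qquad m:=\sup_{\varepsilon>0}m(\varepsilon).
$$

The inequality $m>0$ is a uniform EMFCQ. The following result is a quantitative infinite-dimensional counterpart of [13], [18]. Its last assertion involves only the homeomorphism type.

**Proposition 6.1.** *All four numbers in (1.2) equal $m$. If $X$ is separable, then $m>0$ if and only if $\mathcal F(h)$ is homeomorphic to $\mathcal F(0)$ whenever $\|h\|$ and $\operatorname{Lip}h$ are sufficiently small.*

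*Proof.* If (1.1) holds, the directions $(H(x,\tau)-x)/\tau$, with $\tau\downarrow0$, show that $m(\varepsilon)\ge c$. Hence $m\ge\operatorname{mf}\sigma$.

Conversely, let $0<c<c_1<m(\varepsilon)$, $\|w\|<\varepsilon/2$ and $g_w(x)=0$. Choose $\|d\|\le1$ with $f_t'(x)d\le-c_1$ for all $t\in T_\varepsilon(x)$. For $y$ near $x$ and small $\tau$, these constraints decrease by at least $c\tau$ from $y$ to $y+\tau d$. The others satisfy

$$
f_t(y+\tau d)+w_t\le-\varepsilon/4\le g_w(y)-c\tau.
$$

Thus $|dg_w|(x)\ge c$, and $m\le\operatorname{sl}\sigma$. Theorem 5.2 gives the first assertion, and also the homeomorphisms when $m>0$.

Suppose now that $X$ is separable and $m=0$. For each $\varepsilon>0$ there is $x$ with $g(x)<\varepsilon$ such that

$$
\sup_{t\in T_\varepsilon(x)}f_t'(x)d\ge-\varepsilon\|d\|\qquad\forall d\in X.
$$

Put $w_t=-f_t(x)$ on $T_\varepsilon(x)$ and $w_t=0$ elsewhere. The perturbation $h_t(y)=w_t+2\varepsilon\min\{1,\|y-x\|\}$ satisfies $\|h\|\le3\varepsilon$ and $\operatorname{Lip}h\le2\varepsilon$, and $x$ is an isolated point of $\mathcal F(h)$.

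On the other hand, for real $s$, an isolated point of $\mathcal F(s)$ is a local minimizer of $g$ with value $-s$. By separability there are only countably many such values. So $\mathcal F(s)$ has no isolated points for some arbitrarily small $s$, and the nearby feasible sets are not all homeomorphic. ∎

### 6.2. Convex systems

Here we drop the continuity and finiteness assumptions. As in [9], $\Theta_5$ is the space of systems with lower semicontinuous convex functions $f_t:X\to\mathbb R\cup\{+\infty\}$ and a nonempty closed convex constraint set. Convergence in $\Theta_5$ means that, on every ball, the constraint functions converge uniformly in $x$ and $t$, and the constraint sets eventually coincide.

**Lemma 6.2.** *Let $A,B$ be closed convex subsets of a Banach space which have the same density and are not locally compact. Then $\mathfrak d(A,B)=d_H(A,B)$.*

*Proof.* We may assume $d_H(A,B)<\infty$. For $r>d_H(A,B)$, let

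$$
W=\{(x,y)\in A\times B:\|x-y\|<r\}.
$$

By (T1), $A$, $B$ and $W$ are manifolds with the same Hilbert model. The projections of $W$ onto $A$ and $B$ have nonempty convex fibers. Locally the other coordinate can be chosen constant, so a partition of unity gives a section of each projection. Straight-line homotopies then show that both are shrinkable. Approximating them by homeomorphisms through (T4) gives $\mathfrak d(A,B)\le r$. ∎

**Theorem 6.3.** *Let $X$ be a Banach space, and let $\sigma\in\Theta_5$ have a bounded noncompact feasible set $F$. Then $\sigma$ satisfies the strong Slater condition if and only if the feasible set $F_1$ of $\sigma_1$ satisfies $\mathfrak d(F_1,F)\to0$ as $\sigma_1\to\sigma$ in $\Theta_5$.*

*Proof.* Such convergence implies the strong Slater condition, as observed in §2. Conversely, take $\widehat x\in C$ with $g(\widehat x)\le-\rho<0$. Choose $k$ with $F\subset(k-1)\mathbb B$, where $\mathbb B$ is the closed unit ball, and let $0<\delta<\rho/(2k)$.

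For $\sigma_1$ near $\sigma$, the two constraint sets coincide on $k\mathbb B$, and the marginal functions satisfy $g-\delta\le g^1\le g+\delta$ there. By convexity, the homothety

$$
J(x)=x+(\delta/\rho)(\widehat x-x)
$$

maps $F$ into $F_1$ and $F_1\cap k\mathbb B$ into $F$. It moves points of $k\mathbb B$ by at most $2k\delta/\rho<1$. Thus $F_1$ misses the sphere of radius $k$. Being convex and containing $\widehat x$, it lies in $k\mathbb B$. Hence $d_H(F,F_1)\le2k\delta/\rho$.

Each of $F,F_1$ contains a homothetic copy of the other, so they have the same density and are both noncompact. A bounded closed convex set which is locally compact is compact, again by homothety. Lemma 6.2 therefore gives $\mathfrak d(F,F_1)\le2k\delta/\rho$. ∎

### 6.3. Nonconvex integral systems

Let $C=X=L^1[0,1]$, let $T$ be finite, and let

$$
f_t(x)=\int_0^1j_t(s,x(s))\,ds,
$$

where the $j_t$ are Carathéodory functions with $|j_t(s,\xi)|\le b(s)+M|\xi|$ for some $b\in L^1$ and $M>0$. The switching argument behind Lyapunov's convexity theorem allows us to verify $D(\infty,c,a)$ directly. Related local-global properties of integral functionals appear in [4].

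**Proposition 6.4.** *Assume that $\sigma$ is consistent and that $\{g\le\varepsilon_0\}$ has finite diameter $R$ for some $\varepsilon_0>0$. Then $\sigma$ is topologically stable if and only if it has a strong Slater point $\widehat x$. In that case $\operatorname{lip}\sigma\le R/|g(\widehat x)|$.*

*Proof.* Only the estimate needs proof. Put $\rho=-g(\widehat x)$. Take $0<a<\min\{\varepsilon_0,\rho\}$, $\|w\|<a$, a map $u:K\to\mathcal F(w)$ on a polyhedron, and $\lambda\in(0,1)$. Set

$$
E_n=\bigcup_{i=0}^{n-1}\Big[\frac in,\frac{i+\lambda}n\Big],\qquad v_n(z)=u(z)+\mathbf 1_{E_n}(\widehat x-u(z)).
$$

As functionals on $L^1$, the $\mathbf 1_{E_n}$ converge to $\lambda$ uniformly on compact sets. The superposition operators defined by the $j_t$ are continuous on $L^1$. Hence, uniformly in $z$,

$$
f_t(v_n(z))\to(1-\lambda)f_t(u(z))+\lambda f_t(\widehat x),\qquad\|v_n(z)-u(z)\|\to\lambda\|\widehat x-u(z)\|\le\lambda R.
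$$

In particular $g_w\circ v_n\le-\lambda(\rho-a)+o(1)$. Since $\lambda$ can be arbitrarily small, $D(\infty,c,a)$ holds for every $c<(\rho-a)/R$. Letting $a\downarrow0$ gives $\mu\ge\rho/R$, and Theorem 5.2 applies. ∎
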